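# A sphere theorem for prox-regular sets and its rigidity case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the homotopy types of all compact $r$-prox-regular subsets of a Hilbert space which lie in a ball of radius $2r/\sqrt3$. Below this radius, and more generally when it has no three points at mutual distances at least $2r$, a compact $r$-prox-regular set is contractible or homotopy equivalent to a sphere. At the critical radius, the additional types are exactly the wedges of two spheres and the real, complex, quaternionic and octonionic projective planes with their iterated suspensions. In these cases the set contains, up to similarity, the primitive idempotents of a Euclidean Jordan algebra of rank three. No smoothness is assumed and no constant depends on the dimension. As an application, we classify up to homotopy the compact smooth domains of a unit sphere whose boundary has normal injectivity radius at least $\pi/6$.

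**Mathematics Subject Classification** 49J52 · 52A30 · 53C24 · 55P15

## 1 Introduction

**Context and motivations of the paper** The sets of positive reach of H. Federer ([11]) are studied in Hilbert spaces under the name of prox-regular sets ([7,18,21]). Much of their theory consists in finding what survives from convexity. S. Adly, F. Nacry and L. Thibault ([1]) showed that, for an $r$-prox-regular set $S$, complements of open balls take over the role of half-spaces: they separate $S$ from nearby points and they compute the distance of these points to $S$.

There is one respect in which this analogy has to fail. A half-space is contractible, whereas the complement of a Euclidean ball is a homotopy sphere. Topology already surfaces in [1, Theorem 4], where connectedness is needed and is observed to be automatic when $\operatorname{diam}S<2r$. This leads to the following question: *which homotopy types can an $r$-prox-regular set have inside a ball of radius $R$?* For $R<r$ such a set is known to be contractible. Spheres appear at $R=r$, and the vertex set of an equilateral triangle of side $2r$ appears at $R=2r/\sqrt3$.

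The closest earlier results concern spaces without boundary. Following questions of M. Gromov ([14]), A. Petrunin ([17]) considered closed connected smooth submanifolds of a ball of radius $R$ with normal curvatures at most $1/r$. He proved that they are homeomorphic to spheres if $R<2r/\sqrt3$, and that the four Veronese planes are the only other possibilities if $R=2r/\sqrt3$. We refer to [4,5] for later work on smooth immersions. A. Lytchak and K. Nagano ([16, Theorem 1.5]) proved that a compact, locally geodesically complete CAT(1) space without three points at mutual distances at least $\pi$ is homeomorphic to a sphere.

Both theorems rely on the extension of geodesics. This tool is not available for prox-regular sets, which may have boundary points, cusps and parts of different dimensions.

**Contributions of the paper** Let $S$ be a *compact* $r$-prox-regular subset of a Hilbert space, for instance any bounded $r$-prox-regular subset of $\mathbb R^n$. We establish the following properties.

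- $(\tau_1)$ If $S$ has no three points at mutual distances at least $2r$, then $S$ is contractible or homotopy equivalent to a sphere. This applies whenever $S$ lies in a ball of radius $R<2r/\sqrt3$.
- $(\tau_2)$ If $S$ lies in a closed ball of radius $2r/\sqrt3$, then $S$ is contractible or homotopy equivalent to one of the spaces
$$\mathbb S^a,\qquad \mathbb S^a\vee\mathbb S^b,\qquad \Sigma^q\,\mathbb KP^2\qquad(a,b,q\ge0,\ \ \mathbb K=\mathbb R,\mathbb C,\mathbb H,\mathbb O),\tag{1}$$
where $\Sigma^q$ denotes the $q$-fold suspension. All these types occur.
- $(\tau_3)$ In the last two cases of (1), $S$ contains, up to similarity, the primitive idempotents of a Euclidean Jordan algebra of rank three. It also lies at Hausdorff distance less than $r$ from an explicit model built on this algebra.

Property $(\tau_1)$ is part of Theorem 2, while $(\tau_2)$ and $(\tau_3)$ form Theorem 3. For closed smooth submanifolds, Petrunin's theorem requires only a curvature bound and gives a homeomorphism, so it is not contained in ours. Our results show that his constant governs all compact prox-regular sets, and they identify the infinite families of extremal types that closed manifolds do not reveal.

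The proof of $(\tau_1)$ multiplies three cohomology classes which vanish near the three diagonals of $S^3$. Such classes are the zero-divisors of M. Farber ([10]), and they are used in [13] to recognize spheres in another setting. For $(\tau_2)$ and $(\tau_3)$, we find three separating balls which touch $S$ along great spheres. We then recover the Jordan algebra from the first-order behavior of the distance function at their centers.

**Organization of the paper** Sect. 2 collects the preliminaries. The sphere theorem is proved in Sect. 3, and Sect. 4 deals with the critical radius.

## 2 Notation and preliminaries

In all that follows, $X$ is a real Hilbert space and $r\in]0,+\infty[$. We write $B(c,\rho)$ and $B[c,\rho]$ for open and closed balls, and $\mathbb S_E$ for the unit sphere of a closed subspace $E$. A *great sphere* of $B[c,\rho]$ is a set $c+\rho\,\mathbb S_E$ with $E\ne\{0\}$. Letters $i,j,k$ appearing together denote the indices $1,2,3$ in some order.

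### 2.1 Distance function, normals and tangents

Let $S\subset X$ be nonempty and closed. We denote by $d_S$ its distance function, and we put $U_r(S):=\{d_S<r\}$. The set of nearest points of $x$ in $S$ is $\operatorname{Proj}_S(x)$, and its element is written $P_S(x)$ when it is a singleton.

For $x\in S$, the proximal normal cone $N^P(S;x)$ consists of the vectors $v$ such that $x\in\operatorname{Proj}_S(x+tv)$ for some $t>0$. The tangent cone $T(S;x)$ consists of the limits of sequences $(y_n-x)/t_n$ with $y_n\in S$ and $t_n\downarrow0$. For a closed convex cone $K$, we recall that
$$\|P_Kv\|=\max\{\langle v,u\rangle:u\in K,\ \|u\|\le1\}.$$

### 2.2 Prox-regularity

**Definition 1** A nonempty closed set $S\subset X$ is *$r$-prox-regular* if $d_S(x+v)=r$ for all $x\in S$ and all $v\in N^P(S;x)$ with $\|v\|=r$.

The next theorem can be found in [7,18] and [21, Chapter 15].

**Theorem 1** *For a nonempty closed set $S\subset X$, the following are equivalent.*

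(a) *$S$ is $r$-prox-regular.*

(b) *$\langle v,y-x\rangle\le\frac1{2r}\|v\|\,\|y-x\|^2$ for all $x,y\in S$ and $v\in N^P(S;x)$.*

(c) *$P_S$ is well defined and continuous on $U_r(S)$, the continuity being automatic if $\dim X<\infty$.*

*In this case $T(S;x)$ is a closed convex cone with polar cone $N^P(S;x)$, for every $x\in S$.*

By (c), an $r$-prox-regular set $S$ remains so in any larger Hilbert space, and it is an absolute neighborhood retract (ANR). Further, the homotopy
$$h(x,y,t):=P_S\big((1-t)x+ty\big)\tag{2}$$
is defined on all pairs of points of $S$ with $[x,y]\subset U_r(S)$, in particular when $\|x-y\|<2r$. Thus, for $x\in S$, the set
$$V_x:=\{y\in S:[x,y]\subset U_r(S)\}\supset S\cap B(x,2r)$$
is open in $S$ and *contractible in $S$*, that is, its inclusion in $S$ is null-homotopic.

The assertions of the next lemma are essentially classical (see [6,11,22]). We prove them in the form that we need.

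**Lemma 1** *Let $S\subset X$ be $r$-prox-regular.*

(a) *If $y,y'\in S$, $\|y-y'\|<2r$ and $t\in[0,1]$, then*
$$d_S\big((1-t)y+ty'\big)\le r-\sqrt{r^2-t(1-t)\|y-y'\|^2}.$$

(b) *If $d_S(c)=r$ and $\operatorname{Proj}_S(c)\neq\emptyset$, then the cone generated by $\operatorname{Proj}_S(c)-c$ is closed and convex.*

(c) *If a ball $B=B[c,\rho]$ with $0\le\rho\le r$ meets $S$, then either $S\cap B$ is contractible, or $\rho=r$ and $S\cap B$ is a great sphere of $B$.*

(d) *If $S'$ is $r$-prox-regular, $S\subset U_r(S')$ and $S'\subset U_r(S)$, then $S$ and $S'$ are homotopy equivalent.*

*Proof* (a) Put $a:=(1-t)y+ty'$, $d:=d_S(a)<r$ and $\omega:=t(1-t)\|y-y'\|^2$. Apply Theorem 1(b) to the normal $a-P_S(a)$ and to the points $y,y'$. Averaging gives $d^2\le\frac d{2r}(d^2+\omega)$. Hence $(r-d)^2\ge r^2-\omega$, an inequality which is trivial if $d=0$.

(b) Suppose moreover that $y,y'\in B[c,\rho]$ with $\rho\le r$. Then $\omega\le\rho^2-\|a-c\|^2$. Since $s\mapsto s-\sqrt{s^2-\omega}$ is nonincreasing, (a) yields
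$$\|P_S(a)-c\|\le d+\|a-c\|\le\rho.\tag{3}$$
If $d_S(c)=\rho=r$, both inequalities are equalities. So $P_S(a)$ belongs to $\operatorname{Proj}_S(c)$ and lies on the ray from $c$ through $a$. This proves convexity, the case of antipodal $y,y'$ being trivial. Closedness is clear.

(c) If some $z\in S\cap B$ is at distance less than $2r$ from each point of $S\cap B$, then by (3) the homotopy $h(\cdot,z,\cdot)$ contracts $S\cap B$ in itself. Otherwise $\rho=r$, and $S\cap B$ is a subset of the boundary of $B$ which is symmetric about $c$. The cone in (b) is then a subspace.

(d) The mappings $P_S\circ P_{S'}$ on $S$ and $P_{S'}\circ P_S$ on $S'$ move each point by less than $2r$. By (2), they are homotopic to the identities. □

### 2.3 Topological tools

We say that a space $Y$ has *category at most two* if it is the union of two open sets which are contractible in $Y$. We denote Alexander–Spanier cohomology by $\check H^*$, and we use the following facts.

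- (F1) A compact ANR has the homotopy type of a CW complex and has finitely generated homology. Open subsets of ANRs are ANRs. On ANRs, $\check H^*$ coincides with singular cohomology $H^*$ ([15,19]).
- (F2) (Vietoris–Begle) A closed continuous surjection between metric spaces with compact contractible fibers induces an isomorphism in $\check H^*$ ([19, Sect. 6.9]).
- (F3) If a class in $\check H^*(Y)$ vanishes on an arbitrary subset of a metric space $Y$, then it vanishes on an open neighborhood of this subset ([20]).
- (F4) A connected compact ANR of category at most two has a free fundamental group ([12]).

### 2.4 Jordan algebras of rank three

We refer to [2,9] for this paragraph. Let $\mathcal J$ be a Euclidean Jordan algebra of rank three, with unit $e$ and with its trace inner product. Let $\mathcal I(\mathcal J)$ be the set of its primitive idempotents. These are unit vectors which satisfy $\langle x,e\rangle=1$ and $\langle x,x'\rangle\ge0$. Each $a\in\mathcal J$ has a spectral decomposition $a=\sum\lambda_ix_i$, where $\lambda_1\ge\lambda_2\ge\lambda_3$ and the $x_i\in\mathcal I(\mathcal J)$ are orthonormal with sum $e$.

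There are two kinds of such algebras.

(i) The direct sum of $\mathbb R$ and of an algebra of rank two. Here $\mathcal J=\operatorname{span}(x_1,x_2,x_3)\oplus J_1$, where $J_1$ has any dimension $m\ge0$, and
$$\mathcal I(\mathcal J)=\{x_1\}\cup\Big(\tfrac12(x_2+x_3)+\tfrac1{\sqrt2}\,\mathbb S_{\mathbb R(x_2-x_3)\oplus J_1}\Big)\cong\mathbb S^0\vee\mathbb S^m.$$

(ii) The Hermitian $3\times3$ matrices over $\mathbb K=\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$. Write $p_1,p_2,p_3$ for the diagonal entries, and $y_1,y_2,y_3$ for $\sqrt2$ times the entries in positions $(2,3),(3,1),(1,2)$. These are orthonormal coordinates. The set $\mathcal I(\mathcal J)\cong\mathbb KP^2$ is the *Veronese plane*, given by
$$\sum p_i=1,\qquad |y_i|^2=2p_jp_k,\qquad\text{and}\qquad\hat y_3=\overline{\hat y_1\hat y_2}\ \text{ if }p_1p_2p_3>0,\tag{4}$$
where $\hat y_i:=y_i/|y_i|$.

We also need Hurwitz's theorem. Let $J_1,J_2,J_3$ be Euclidean spaces of the same finite dimension $m\ge1$, and let $\mu:J_1\times J_2\to J_3$ be bilinear with $\|\mu(a,b)\|=\|a\|\|b\|$. Then the $J_i$ can be identified isometrically with one of the four algebras $\mathbb K$ in such a way that $\mu(a,b)=\overline{ab}$.

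## 3 The sphere theorem

A convex set is contractible because any two of its points are joined by a segment. In a prox-regular set, (2) joins only some pairs of points. We will see that few homotopy types remain if each triple contains such a pair. We begin with a criterion for recognizing spheres.

**Lemma 2** *Let $Y$ be a nonempty compact ANR of category at most two. Assume that, over every field, its reduced cohomology has total dimension at most one. Then $Y$ is contractible or homotopy equivalent to a sphere.*

*Proof* The integral homology is finitely generated. A cyclic summand of order $p^m$ would contribute two dimensions over the field with $p$ elements. So $Y$ has the integral homology of a point or of a sphere. Write $Y=U\cup V$ with $U,V$ open and contractible in $Y$.

If $Y$ is disconnected, then $U$ and $V$ are its two components, and both are contractible. If $Y$ is connected, then $\pi_1(Y)$ is free by (F4), hence trivial or infinite cyclic. In the trivial case, the theorems of Hurewicz and Whitehead give the result.

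Suppose that $\pi_1(Y)=\mathbb Z$. Let $t$ generate the deck group of the universal cover $\tilde Y$, and let $n\ge2$. The covering is trivial over $U$ and over $V$, and each sheet over these sets is contractible in $\tilde Y$. The Mayer–Vietoris sequence therefore embeds $H_n(\tilde Y)$ equivariantly into $G[t,t^{-1}]$, where $G:=H_{n-1}(U\cap V)$. On the other hand, we have the exact sequence of chain complexes
$$0\to C_*(\tilde Y)\xrightarrow{\,t-1\,}C_*(\tilde Y)\to C_*(Y)\to0.$$
Since $H_n(Y)=0$, the mapping $t-1$ is surjective on $H_n(\tilde Y)$. A Laurent polynomial divisible by all powers of $t-1$ is zero, so $H_n(\tilde Y)=0$. Thus $\tilde Y$ is contractible, and $Y$ is homotopy equivalent to $\mathbb S^1$. □

In view of Sect. 4, we need to handle certain pairs at distance exactly $2r$ as well.

**Definition 2** A pair $(x,y)$ of points of an $r$-prox-regular set $S$ is *short* if $\|x-y\|\le2r$ and the set
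$$\Phi(x,y):=S\cap B\big[\tfrac12(x+y),\tfrac12\|x-y\|\big]$$
is contractible.

By Lemma 1(c), all pairs at distance less than $2r$ are short. A pair at distance $2r$ is short unless $\Phi(x,y)$ is a great sphere.

**Proposition 1** *Let $S\subset X$ be compact and $r$-prox-regular. Assume that each triple of points of $S$ contains a short pair. Then, over every field $\mathbb F$, the reduced cohomology of $S$ has total dimension at most one.*

*Proof* Let $D\subset S\times S$ be the set of short pairs. As in the theory of acyclic multimappings ([8]), we consider the graph
$$\Gamma:=\{(x,y,z):(x,y)\in D,\ z\in\Phi(x,y)\}.$$
It is closed in $D\times S$ and $S$ is compact, so the projection $\Gamma\to D$ is closed. By (F2), this projection induces an isomorphism in $\check H^*$. Its two sections $(x,y)\mapsto(x,y,x)$ and $(x,y)\mapsto(x,y,y)$ must then induce the same homomorphism.

For $\alpha\in H^*(S;\mathbb F)$, denote by $\alpha_i$ its pullback under the $i$-th projection of a power of $S$. We have just shown that $\alpha_1-\alpha_2$ vanishes in $\check H^*(D;\mathbb F)$. By (F3) and (F1), it vanishes in the singular cohomology of an open set $O\supset D$.

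Write $H^*(S;\mathbb F)=\mathbb F\cdot1\oplus W$, where $W$ is the space of classes vanishing at a base point. Let $\alpha,\beta\in W$ be homogeneous with $\alpha\ne0$, and choose $O$ suitable for both. By assumption, the three open sets $\{(x_1,x_2,x_3):(x_i,x_j)\in O\}$, $i<j$, cover $S^3$. A product of classes which vanish on the respective members of an open cover is zero. Hence
$$(\alpha_1-\alpha_2)(\alpha_2-\alpha_3)(\beta_1-\beta_3)=0\quad\text{in }H^*(S^3;\mathbb F)=H^*(S;\mathbb F)^{\otimes3}.$$

Expand this product and project it onto the summand $W^{\otimes3}$. A term in which some index is missing has a tensor factor equal to $1$, so it projects to zero. Only $-\alpha_1\alpha_2\beta_3$ and $\alpha_2\alpha_3\beta_1$ remain, and we obtain
$$\alpha\otimes\alpha\otimes\beta=\pm\,\beta\otimes\alpha\otimes\alpha.$$
Thus $\beta$ is a multiple of $\alpha$, which gives $\dim W\le1$. □

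We can now prove the sphere theorem.

**Theorem 2** *A compact $r$-prox-regular set $S\subset X$ is contractible or homotopy equivalent to a sphere under any one of the following conditions:*

(a) *$S$ has no three points at mutual distances at least $2r$;*

(b) *$S$ lies in a ball of radius $R<2r/\sqrt3$;*

(c) *$S=-S$ and $S\subset B(0,\sqrt2\,r)$.*

*Proof* (a) A maximal family of points of $S$ at mutual distances at least $2r$ has at most two elements, and the corresponding sets $V_x$ cover $S$. So Proposition 1 and Lemma 2 apply.

(b) Three points of $B[0,R]$ satisfy
$$\sum_{i<j}\|x_i-x_j\|^2=3\sum_i\|x_i\|^2-\Big\|\sum_ix_i\Big\|^2.\tag{5}$$
The right-hand side is at most $9R^2<12r^2$, so (a) holds.

(c) For $x,y\in S$, the parallelogram law gives $\min(\|x-y\|,\|x+y\|)<2r$. In particular, $S=V_x\cup V_{-x}$. Put $\iota(x):=-x$, and let $\alpha,\beta\in W$ be nonzero and homogeneous, with $W$ as above. By (2), the classes $\alpha_1-\alpha_2$ and $\beta_1-(\iota^*\beta)_2$ vanish respectively on $\{\|x-y\|<2r\}$ and on $\{\|x+y\|<2r\}$. Their product is therefore zero. Its component in $W\otimes W$ gives $\alpha\otimes\beta'=\pm\beta\otimes\alpha$ for some $\beta'\in W$. Hence $\dim W\le1$, and Lemma 2 applies again. □

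**Remark 1** The constants in (b) and (c) are optimal, as shown by the vertices of an equilateral triangle and of a square of side $2r$.

**Remark 2** A compact CAT(1) space is an ANR (see [16, Sect. 2.2]), and its pairs at distance less than $\pi$ are joined by geodesics which depend continuously on their endpoints. Taking for $O$ the set of these pairs, the above proof shows that *a compact CAT(1) space without three points at mutual distances at least $\pi$ is contractible or homotopy equivalent to a sphere*. This is a homotopy version of [16, Theorem 1.5] which needs no geodesic completeness.

## 4 Prox-regular sets at the critical radius

### 4.1 The models

Let $\mathcal J$ be a Euclidean Jordan algebra of rank three and let $E$ be a Euclidean space of dimension $q\ge0$. The convex hull $C$ of $\mathcal I(\mathcal J)$ consists of the elements whose eigenvalues are nonnegative with sum one. Every $\xi\in C$ satisfies $1/3\le\|\xi\|^2\le1$, and $\|\xi\|=1$ exactly on $\mathcal I(\mathcal J)$. We set
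$$M(\mathcal J,E):=\{\xi+w\in\mathcal J\oplus E:\ \xi\in C,\ \|\xi\|^2+\|w\|^2=1\}.$$
For instance, $M(\mathbb R^3,\mathbb R)$ is a two-dimensional sphere from which three mutually tangent open caps have been removed.

**Proposition 2** *With $r=1/\sqrt2$, the set $M:=M(\mathcal J,E)$ is $r$-prox-regular, lies on a sphere of radius $2r/\sqrt3$, and is homotopy equivalent to $\Sigma^q\mathcal I(\mathcal J)$.*

*Proof* The points of $M$ are at distance $\sqrt{2/3}=2r/\sqrt3$ from $e/3$. The nearest points in $M$ to $a+v\in\mathcal J\oplus E$ are the maximizers of $\langle a,\xi\rangle+\langle v,w\rangle$.

If $v\ne0$, there is only one of them, because $\xi\mapsto\langle a,\xi\rangle+\|v\|\sqrt{1-\|\xi\|^2}$ is strictly concave on $C$. If $v=0$, there is only one unless the eigenvalues of $a$ satisfy $\lambda_1=\lambda_2$. In that case
$$d_M(a)^2=\|a\|^2+1-2\lambda_1\ge2\lambda_1^2-2\lambda_1+1\ge\tfrac12.$$
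So $M$ is $r$-prox-regular by Theorem 1(c).

Put $\mathcal I:=\mathcal I(\mathcal J)$. If $q=0$, then $M=\mathcal I$. If $q\ge1$, the mapping $(\xi,w)\mapsto\xi+\sqrt{1-\|\xi\|^2}\,w$ identifies $M$ with the pushout of
$$C\times\mathbb S_E\leftarrow\mathcal I\times\mathbb S_E\to\mathcal I.$$
The left arrow is an inclusion of compact ANRs, hence a cofibration, and $C$ is contractible. Thus $M$ is homotopy equivalent to the join $\mathcal I*\mathbb S_E=\Sigma^q\mathcal I$. □

### 4.2 Frames

Until the end of the proof of Theorem 3, $S$ is a compact $r$-prox-regular set in a closed ball of radius $2r/\sqrt3$. After a similarity, $r=1/\sqrt2$ and $S\subset B[0,\sqrt{2/3}]$. We replace $X$ by $X\times\mathbb R$ and $S$ by $S\times\{1/\sqrt3\}$, and we put $e:=(0,\sqrt3)$. Then
$$r=\tfrac1{\sqrt2},\quad\|e\|^2=3,\quad\langle y,e\rangle=1\quad\text{and}\quad\delta(y):=1-\|y\|^2\ge0\quad\text{for all }y\in S.\tag{6}$$

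For three points of $S$ we have $\|\sum x_i\|^2\ge3$, so the quantity (5) is at most $6$. Consequently, three points of $S$ at mutual distances at least $2r$ are orthonormal with sum $e$.

For a unit vector $x\in S$ and any $y\in S$, we have
$$\big\|y-\tfrac12(e-x)\big\|^2=r^2+\langle x,y\rangle-\delta(y).\tag{7}$$
It follows that
$$d_S\big(\tfrac12(e-x)\big)=r\quad\Longrightarrow\quad\langle x,y\rangle\ge\delta(y)\ge0\quad\text{for all }y\in S.\tag{8}$$

**Definition 3** A *frame* is an orthonormal triple $(x_1,x_2,x_3)$ of points of $S$ with sum $e$ such that the points $c_i:=\frac12(x_j+x_k)=\frac12(e-x_i)$ satisfy $d_S(c_i)=r$. Its *sides* are the sets $Z_i:=\operatorname{Proj}_S(c_i)$. The frame is *round* if each $Z_i$ is a great sphere of $B[c_i,r]$.

The balls $B(c_i,r)$ are among the separating balls of [1, Theorem 5].

**Lemma 3** *If $S$ is neither contractible nor homotopy equivalent to a sphere, then $S$ has a round frame.*

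*Proof* Suppose that there is no round frame. By Lemma 1(c), a triple without a short pair would be a round frame. So Proposition 1 applies, and by Lemma 2 it suffices to show that $S$ has category at most two.

Assume first that there is no frame at all. Take $x_1\in S$ and, if possible, $x_2\in S\setminus V_{x_1}$ and $x_3\in S\setminus(V_{x_1}\cup V_{x_2})$. The mutual distances of these points would be at least $2r$, hence equal to $2r$. Only the midpoint of each segment $[x_i,x_j]$ could then lie outside $U_r(S)$, so the triple would be a frame. Thus at most two sets $V_x$ cover $S$.

Assume now that some frame has a side $Z_1$ which is not a great sphere. By Lemma 1(b), some $z\in Z_1$ satisfies $2c_1-z\notin Z_1$, so that $Z_1\subset V_z$. If $y\in S\setminus V_{x_1}$, then
$$2\le\|y-x_1\|^2=2-2\langle x_1,y\rangle-\delta(y).$$
By (8) and (7), this gives $y\in Z_1$. Hence $S=V_{x_1}\cup V_z$. □

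Given any frame, round or not, we put
$$Y:=\{x_1,x_2,x_3\}^\perp,\qquad T_i:=T(S;x_i),\qquad p_i=p_i(y):=\langle y,x_i\rangle.$$
On $S$ we have $\sum p_i=1$ and $p_i\ge\delta\ge0$. By Lemma 1(b), the cone generated by $Z_i-c_i$ is an orthogonal sum $\mathbb R(x_j-x_k)\oplus K_i$, where $K_i$ is a closed convex cone. We call $K_i$ the *cone of the side* $Z_i$. For each unit vector $u\in K_i$, the side $Z_i$ contains the half-circle
$$\cos^2\theta\,x_j+\sin^2\theta\,x_k+\sqrt2\sin\theta\cos\theta\,u,\qquad0\le\theta\le\pi/2.\tag{9}$$

The next lemma is the source of the rigidity.

**Lemma 4** *For every frame, the following hold.*

(a) *$K_j+K_k\subset T_i\subset Y$.*

(b) *$\|P_{K_j}u\|^2+\|P_{K_k}u\|^2\ge\|u\|^2$ for all $u\in T_i$.*

(c) *$\|P_{K_i}w\|^2\ge\frac12\|w\|^2$ for all $w\in K_j\cap K_k$.*

(d) *If $K_i$ is a subspace, then $T_j=K_i\oplus(K_k\cap K_i^\perp)$ and $(\mathrm{Id}-P_{K_i})K_k\subset K_k$.*

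*Proof* (a) The first inclusion follows from (9) and the convexity of $T_i$. For $u\in T_i$, put $s:=\langle u,x_j+x_k\rangle=-\langle u,x_i\rangle$. The inequalities $p_j\ge\delta\ge0$ and $p_k\ge\delta$ are equalities at $x_i$. Differentiating them gives $\langle u,x_j\rangle\ge2s\ge0$ and $\langle u,x_k\rangle\ge2s$. Hence $s\ge4s\ge0$, so $s=0$ and $u\in Y$.

Before proving (b) and (c), we establish a common estimate. Let $t_n\downarrow0$, and let $y_n=x_j+t_nu_n$ and $y_n'=x_k+t_nu_n'$ be points of $S$ with $u_n\to u$ and $u_n'\to u'$. We claim that
$$\limsup_n\frac{2\langle y_n,y_n'\rangle}{t_n^2}\le\|P_{K_i}(u+u')\|^2.\tag{10}$$

The midpoint of $y_n$ and $y'_n$ is $c_i+t_nv_n$, where $v_n\to v:=\frac12(u+u')\in Y$. Let $d_n$ be its distance to $S$, attained at $z_n\in S$. Since $\|z_n-c_i\|\ge r$, we have $r^2-d_n^2\le2t_n\langle v_n,z_n-c_i\rangle$. The set $S$ is compact and all cluster points of $(z_n)$ lie in $Z_i$, so
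$$\limsup_n\frac{r-d_n}{t_n}\le\frac1r\max_{z\in Z_i}\langle v,z-c_i\rangle\le\|P_{K_i}v\|.$$
On the other hand, whenever $\langle y_n,y_n'\rangle>0$, Lemma 1(a) and (6) give
$$r-d_n\ge\sqrt{\tfrac12-\tfrac14\|y_n-y_n'\|^2}\ge\sqrt{\tfrac12\langle y_n,y_n'\rangle}.$$
These two inequalities prove (10).

(b) Let $y_n=x_i+t_nu_n\in S$ with $u_n\to u$. Apply (10) to the side $Z_j$ with $y'_n=x_k$, and to the side $Z_k$ with $y_n'=x_j$. It remains to add the two results and to note that
$$2\langle y_n,x_j+x_k\rangle=2-2\langle y_n,x_i\rangle\ge\|y_n-x_i\|^2=t_n^2\|u_n\|^2.$$

(c) We may assume that $\|w\|=1$. Consider the half-circles (9) with direction $w$ which go from $x_j$ to $x_i$ and from $x_k$ to $x_i$. Their points $y,y'$ of parameter $\theta$ satisfy $\langle y,y'\rangle\ge t^2$, where $t:=\sqrt2\sin\theta\cos\theta$. Letting $\theta\downarrow0$ in (10) gives $2\le\|P_{K_i}(2w)\|^2$.

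(d) Let $v\in T_j$. The convex cone $T_j$ contains the subspace $K_i$, so it contains $u:=v-P_{K_i}v$. By (b) we have $\|P_{K_k}u\|\ge\|u\|$, that is, $u\in K_k$. Both assertions follow, since $K_k\subset T_j$. □

### 4.3 The Jordan algebra of a round frame

We now fix a round frame. Its cones $K_i$ are subspaces, and they have finite dimension because $S$ is compact.

**Lemma 5** *There is an orthogonal decomposition $Y=E\oplus J_1\oplus J_2\oplus J_3\oplus F$ such that*
$$K_i=E\oplus J_i\qquad\text{and}\qquad T_i=E\oplus J_j\oplus J_k.$$
*The corresponding components $y_E,y_1,y_2,y_3,y_F$ of any $y\in S$ satisfy*
$$\|y_E\|^2\ge2\|y_F\|^2+2\delta(y).\tag{11}$$
*Further, on the set $Q:=\{y\in S:y_E=0\}$ one has*
$$\delta(y)=0,\qquad y_F=0,\qquad\|y_i\|^2=2p_jp_k.\tag{12}$$

*Proof* By Lemma 4(d), the orthogonal projections onto $K_1,K_2,K_3$ commute. Decompose $Y$ into their joint eigenspaces. By Lemma 4(c), we have $K_j\cap K_k\cap K_i^\perp=\{0\}$. The remaining eigenspaces are
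$$E:=K_1\cap K_2\cap K_3,\qquad J_i:=K_i\cap K_j^\perp\cap K_k^\perp,\qquad F:=Y\cap(K_1+K_2+K_3)^\perp.$$
The formula for $T_i$ follows from Lemma 4(d).

Let $v$ be the orthogonal projection of $y-x_i$ onto $T_i^\perp=N^P(S;x_i)$. Theorem 1(b) gives $\|v\|^2\le\frac12\|y-x_i\|^4$, that is,
$$(1-p_i)^2+p_j^2+p_k^2+\|y_i\|^2+\|y_F\|^2\le\tfrac12\big(2(1-p_i)-\delta\big)^2.$$
Since $1-p_i=p_j+p_k\ge\delta$, we deduce that
$$\|y_i\|^2+\|y_F\|^2\le2p_jp_k-\tfrac32\delta(1-p_i).\tag{13}$$
We also have
$$2\sum_{j<k}p_jp_k=1-\sum_ip_i^2=\delta+\|y_E\|^2+\|y_F\|^2+\sum_i\|y_i\|^2.$$
Summing (13) over $i$ therefore gives (11). If $y_E=0$, then $y_F=0$ and $\delta=0$. The last identity then forces equality in each of the inequalities (13). □

**Proposition 3** *The space $\mathcal J:=\operatorname{span}(x_1,x_2,x_3)\oplus J_1\oplus J_2\oplus J_3$ is a Euclidean Jordan algebra of rank three for a suitable product, with unit $e$, with the inner product of $X$ as trace inner product, and with $\mathcal I(\mathcal J)=Q$. Further, $\langle y,z\rangle\ge0$ for all $y\in Q$ and $z\in S$.*

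*Proof* Put $Q_i:=Q\cap Z_i=c_i+r\,\mathbb S_{\mathbb R(x_j-x_k)\oplus J_i}$. By (7), this is the part of $Q$ where $p_i=0$.

**Rotation of the frame.** Let $x\in Q_1$ and let $x^*:=2c_1-x\in Q_1$. The triple $(x_1,x,x^*)$ is orthonormal with sum $e$. The vectors $x-x_1$ and $x^*-x_1$ have norm $2r$ and belong to $T_1^\perp=N^P(S;x_1)$. By Definition 1, the triple is therefore a frame. Hence (8) proves the last assertion of the proposition for the points of $Q_1$, and likewise for those of $Q_2$ and $Q_3$.

**The reducible case.** Suppose that at most one $J_i$ is nonzero, say $J_2=J_3=\{0\}$. By (12), we have $p_1(1-p_1)=0$ on $Q$, so $Q=\{x_1\}\cup Q_1$. This is the set described in Sect. 2.4(i), and the proposition holds. From now on we may assume that $J_1$ and $J_2$ are nonzero.

**The rotated sides.** Let $x\in Q_1$ be such that $\alpha:=p_2(x)$ and $\beta:=p_3(x)$ are positive. Such points exist because $J_1\ne\{0\}$. We have $\alpha+\beta=1$, and the two numbers are exchanged for $x^*$.

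In the frame $(x_1,x,x^*)$, the side joining $x$ and $x^*$ is still $Z_1$. Its cone is a subspace $K'$ which contains $E$ and is orthogonal to $J_2\oplus J_3$. Let $K(x)\subset T_1=E\oplus J_2\oplus J_3$ be the cone of the side joining $x_1$ and $x$, and put
$$L(x):=K(x)\cap(J_2\oplus J_3).$$
By Lemma 4(d), removing the $E$-component maps $K(x)$ into $L(x)$, and
$$T(S;x)=K'\oplus L(x).\tag{14}$$
The same holds for $x^*$. Thus $P_{K(x)}$ and $P_{L(x)}$ agree on $J_2\oplus J_3$, and Lemma 4(b) at $x_1$ reads
$$\|P_{L(x)}v\|^2+\|P_{L(x^*)}v\|^2\ge\|v\|^2\quad\text{for all }v\in J_2\oplus J_3.\tag{15}$$

For a unit vector $u=u_2+u_3\in L(x)$, the point $\frac12(x_1+x)+ru$ belongs to $Q$. So (12) gives
$$\|u_2\|^2=\beta\qquad\text{and}\qquad\|u_3\|^2=\alpha.$$
For a unit vector $b\in J_2$, we deduce that $\|P_{L(x)}b\|^2\le\beta$ and $\|P_{L(x^*)}b\|^2\le\alpha$. By (15), both are equalities. Hence some unit vector $u\in L(x)$ has $u_2=\sqrt\beta\,b$, and $L(x)$ projects onto $J_2$.

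The quadratic form $\alpha\|u_2\|^2-\beta\|u_3\|^2$ vanishes on the convex cone $L(x)$, hence by polarization on its span. This span therefore projects injectively into $J_2$, so it coincides with $L(x)$. We conclude that
$$L(x)=\{\sqrt\beta\,b+\sqrt\alpha\,A_xb:\ b\in J_2\}\tag{16}$$
for a linear isometric embedding $A_x:J_2\to J_3$.

In particular $J_3\ne\{0\}$. Permuting the indices, we see that the three spaces $J_i$ have the same dimension. On $J_2\oplus J_3$, the operator $P_{L(x)}+P_{L(x^*)}-\mathrm{Id}$ is then positive semidefinite by (15) and has trace zero. It must vanish, so
$$L(x)\perp L(x^*).\tag{17}$$

**The multiplication.** Consider any vector $y=\sum p_ix_i+\sum y_i\in\mathcal J$ with $p_i>0$, $\sum p_i=1$ and $\|y_i\|^2=2p_jp_k$. Put
$$x:=\frac{p_2x_2+p_3x_3+y_1}{1-p_1}\in Q_1,\qquad\text{so that}\qquad y=p_1x_1+(1-p_1)x+y_2+y_3.\tag{18}$$
The vector $y$ is at distance $r$ from $\frac12(x_1+x)$. It therefore belongs to $S$ if and only if it belongs to the side joining $x_1$ and $x$, that is, if and only if $y_2+y_3\in L(x)$. By (16),
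$$y\in Q\iff\hat y_3=A_x\hat y_2.$$

So, for given $p$ and given unit vectors $\hat y_1,\hat y_2$, there is exactly one $\hat y_3$ for which $y\in Q$. This vector is linear in $\hat y_2$ and depends on $p$ only through $p_2/p_3$. Exchanging the indices $1$ and $2$, we see that it is also linear in $\hat y_1$ and depends on $p$ only through $p_1/p_3$. Since these two ratios vary independently, it does not depend on $p$.

Extending it by homogeneity, we obtain a bilinear mapping $\mu:J_1\times J_2\to J_3$ with $\|\mu(a,b)\|=\|a\|\|b\|$. By Hurwitz's theorem, the part of $Q$ where $p_1p_2p_3>0$ is described by (4). The rest of $Q$ is $Q_1\cup Q_2\cup Q_3$, which also agrees with (4). Thus $Q$ is a Veronese plane.

**Positivity.** Let $y\in Q$ be as in (18), and put $y':=x_1+x-y$. This is a unit vector orthogonal to $x^*$, and
$$y'-x^*\in\operatorname{span}(x_1,x,x^*)+L(x).$$
By Lemma 4(a), by (14) for $x^*$ and by (17), this vector of norm $2r$ is orthogonal to $T(S;x^*)$. It is thus a proximal normal at $x^*$. So the point $\frac12(y'+x^*)=\frac12(e-y)$ is at distance $r$ from $S$, and (8) finishes the proof. □

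### 4.4 The classification

Everything is now in place for the main result.

**Theorem 3** *Let $S\subset X$ be a compact $r$-prox-regular set contained in a closed ball of radius $2r/\sqrt3$. Then $S$ is contractible or homotopy equivalent to one of the spaces* (1)*. Each of these homotopy types occurs in some Euclidean space.*

*Assume further that $S$ is neither contractible nor homotopy equivalent to a sphere. Then, in the normalization* (6)*, there are orthogonal finite-dimensional subspaces $\mathcal J$ and $E$, with $\mathcal J$ a Euclidean Jordan algebra of rank three, such that*
$$\mathcal I(\mathcal J)\subset S\subset U_r\big(M(\mathcal J,E)\big)\qquad\text{and}\qquad M(\mathcal J,E)\subset U_r(S).\tag{19}$$
*The set $S$ is homotopy equivalent to $\Sigma^{\dim E}\mathcal I(\mathcal J)$, and it equals $\mathcal I(\mathcal J)$ if $E=\{0\}$.*

*Proof* The spheres of radius $r$ and the models of Proposition 2 realize all the types (1), since $\Sigma^q(\mathbb S^0\vee\mathbb S^m)$ is homotopy equivalent to $\mathbb S^q\vee\mathbb S^{q+m}$.

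Suppose that $S$ is neither contractible nor a homotopy sphere. By Lemma 3, it has a round frame. Take $E$ from Lemma 5 and $\mathcal J$ from Proposition 3, and put $M:=M(\mathcal J,E)$. We have $\mathcal I(\mathcal J)=Q\subset S$, with equality if $E=\{0\}$. In view of Lemma 1(d) and Proposition 2, it only remains to prove the two other inclusions in (19).

Let $y=\xi+y_E+y_F\in S$, with $\xi\in\mathcal J$. By Proposition 3, the eigenvalues of $\xi$ are nonnegative, and their sum is $\langle y,e\rangle=1$. So $\xi\in C$, and
$$\sigma^2:=1-\|\xi\|^2=\|y_E\|^2+\|y_F\|^2+\delta(y)\le\tfrac23.$$
If $y_E=0$, then $y\in Q\subset M$. Otherwise $z:=\xi+\sigma y_E/\|y_E\|$ belongs to $M$. By (11) we have $\|y_E\|^2\ge\frac23\sigma^2$, whence
$$\|y-z\|^2=\|y_F\|^2+(\sigma-\|y_E\|)^2\le2\big(\sigma^2-\|y_E\|^2\big)\le\tfrac49<r^2.$$

Conversely, let $z=\xi+w\in M$. As $\|z\|=1$, it suffices to find a unit vector of $S$ whose inner product with $z$ exceeds $3/4$. If the largest eigenvalue of $\xi$ exceeds $3/4$, the corresponding idempotent is suitable. Otherwise $\|\xi\|^2\le5/8$, so $\|w\|^2\ge3/8$. Choose a vertex $x_i$ of the round frame with $\langle\xi,x_i\rangle\le1/3$. The unit vector $c_i+rw/\|w\|$ belongs to $Z_i\subset S$, and its inner product with $z$ is at least
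$$\frac13+\frac{\sqrt3}4>\frac34.$$
This proves (19). □

Theorem 3 has consequences for smooth objects too, because it applies to domains with boundary.

**Corollary 1** *Let $\Omega$ be a compact domain of the unit sphere $\mathbb S^n$ with nonempty smooth boundary, and let $\tau$ be the normal injectivity radius of this boundary in $\mathbb S^n$. If $\tau>\pi/6$, then $\Omega$ is contractible or homotopy equivalent to a sphere. If $\tau=\pi/6$, then $\Omega$ is contractible or homotopy equivalent to one of the spaces* (1)*.*

*Proof* Let $f$ be the signed spherical distance to the boundary, negative inside $\Omega$. For $0<\rho<\min(\tau,\pi/4)$, the set $S_\rho:=\{f\le-\rho\}$ is a deformation retract of $\Omega$.

A point $z\in\mathbb S^n\setminus S_\rho$ at spherical distance less than $2\rho$ from $S_\rho$ satisfies $|f(z)|<\rho$, and this distance equals $f(z)+\rho$. A shortest arc from $z$ to $S_\rho$ must follow $-\nabla f$, so it is unique. Now a point of $\mathbb R^{n+1}$ at Euclidean distance less than $\sin2\rho$ from $S_\rho$ is nonzero and makes an angle less than $2\rho$ with some point of $S_\rho$. It therefore has a unique nearest point, and $S_\rho$ is $(\sin2\rho)$-prox-regular.

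If $\tau>\pi/6$, choose $\rho>\pi/6$ and apply Theorem 2(b). If $\tau=\pi/6$, the sets $S_\rho$ decrease to a nonempty compact set $S$ as $\rho\uparrow\pi/6$. Lower bounds on the reach pass to Hausdorff limits ([11, Theorem 4.13]), so $S$ is $(\sqrt3/2)$-prox-regular. By Lemma 1(d), it is homotopy equivalent to $S_\rho$ for $\rho$ close to $\pi/6$. Theorem 3 then gives the result. □

**Remark 3** The constant $\pi/6$ is optimal. It is the normal injectivity radius of É. Cartan's isoparametric tubes of radius $\pi/6$ around the Veronese planes ([3]).

**Remark 4** Compactness was used for the finite generation of homology, in Proposition 1, and from Lemma 4 on. The first-order estimate behind (10) is the directional form of the equality between the subdifferential of the Asplund function and the closed convex hull of the nearest points. That equality may fail without compactness (see [1, Proposition 2(e),(f)]). We do not know whether Theorem 3 extends to noncompact sets in infinite dimensions.
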